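# On the Tractability of Calibration-Constrained Learning in the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Parameswaran and Peng (2017) proposed to estimate conditional probabilities by minimizing an arbitrary loss over the calibrated members of a model class. For linear models, the unconstrained problem is a standard example of intractability. We prove that the calibration constraint gives it a polynomial-time approximation scheme, if the output may lie outside the class. For every fixed $\epsilon$, our algorithm returns an approximately calibrated estimate whose loss is within $\epsilon$ of every calibrated logistic regression model, for all misclassification costs at once. We assume nothing about the feature distribution, the size of the weights, or the true conditional probabilities. The result extends to unknown light-tailed links and to softmax models with any fixed number of classes. The competing models need only be calibrated to inverse polynomial accuracy. Statistical query lower bounds show that such accuracy is necessary, and that the exponent of the running time must grow with $1/\epsilon$.

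## 1 Introduction

A logistic regression model is rarely a correct description of the data, yet it is often close to calibrated. Gao, Parameswaran and Peng (2017) argued that calibration is therefore the right thing to ask for in the agnostic setting. They showed that closeness to the true conditional probabilities cannot be verified from samples, while calibration can. They then suggested a template for learning algorithms:
$$\min_{f\in\mathcal F}\ \mathcal L(f)\quad\text{s.t.}\quad f\text{ is calibrated},\tag{1}$$
where $\mathcal L$ is whichever loss matters in the application. Their uniform convergence theorem allows the constraint to be checked on data. It does not say how to attain the optimal value.

There is good reason to expect that this cannot be done efficiently. Take $\mathcal F$ to be the logistic regression models and $\mathcal L$ the classification error. Without the constraint, (1) is agnostic learning of halfspaces. Under standard assumptions, no efficient algorithm does noticeably better than random guessing on that problem, even when some halfspace is 99% accurate (Daniely, 2016; Tiegel, 2023). The constraint is not convex, and it leaves an adversary free to choose which points are mislabeled.

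In this paper we show that the constraint nevertheless removes this hardness. For every fixed accuracy, the value of (1) can be matched in polynomial time under every distribution. Calibration can thus replace the realizable assumption as a source of tractability.

**Summary of Notation**

- The feature space is $\mathbb R^d$ with $d\ge2$. Labels lie in $\{\pm1\}$, or in $[K]=\{1,\dots,K\}$ when there are $K$ classes.
- $\mathcal P$ is an arbitrary distribution of $(X,Y)$, and $D$ is a dataset of $n$ i.i.d. samples from it.
- For $f:\mathbb R^d\to[0,1]$, the calibration measure of Gao et al. is
$$c(f)=\sup_{p_1<p_2}\big|\mathbb E[(\mathbf 1_{Y=1}-f(X))\mathbf 1_{p_1<f(X)\le p_2}]\big|.$$
We call $f$ calibrated if $c(f)=0$. The same quantity computed on $D$ is $c_{emp}(f,D)$.
- $L_p(h)$ is the expected loss of a decision rule $h$ when a false positive costs $p$ and a false negative costs $1-p$. For an estimate $f$, $L_p(f)$ is the loss of the rule that predicts $1$ when $f(x)\ge p$.
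- Running times omit a polynomial factor in the bit length of an example.

**Competing with Calibrated Models**

We compete with the following classes.

**Definition 1.** Let $\beta\in\{1,2\}$. A *link of type $\beta$* is a strictly increasing, 1-Lipschitz function $u:\mathbb R\to(0,1)$ with
$$\max\{u(-t),\,1-u(t)\}\le\exp(-t^\beta/\beta)\quad\text{for all }t\ge0.$$
$\mathcal F_\beta$ is the set of models $x\mapsto u(w\cdot x+w_0)$, where $u$ is any link of type $\beta$ and $w,w_0$ are unrestricted.

The logistic and complementary log-log links have type 1. The probit link has type 2.

Our main result (Theorem 2) gives, for each $\epsilon$, a constant $C$ and an algorithm that runs in time $d^C$. Its output $g$ satisfies $c_{emp}(g,D)=0$ and, with high probability,
$$L_p(g)\le L_p(f)+\epsilon\quad\text{for all }p\text{ and all }f\in\mathcal F_\beta\text{ with }c(f)\le d^{-C}.$$
The algorithm partitions the feature space by minimizing hinge losses, and reports the label frequency in each cell.

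We give three applications. The guarantee extends to the hinge loss and to every bounded proper loss. It extends to multiclass classification. Finally, for weights of norm at most $B$, the running time becomes linear in $d$ and polynomial in $B$. The known agnostic algorithms for that setting are exponential in $B$.

**Paper Outline**

Section 2 gives lower bounds (Theorem 1) and explains why calibration helps. Section 3 presents the algorithm, its guarantees (Theorems 2 and 3), and the applications. All proofs are in the appendix.

**Related Work**

For arbitrary feature distributions, the classical ways to reach the optimal error assume a noise model that holds at every point. Examples are random classification noise (Blum et al., 1998) and well-specified single-index models (Kalai and Sastry, 2009; Kakade et al., 2011). A pointwise upper bound on the noise rate is already insufficient for statistical query algorithms (Nasser and Tiegel, 2022).

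For arbitrary labels, the usual approach restricts the feature distribution and uses low-degree polynomials (Kalai et al., 2008). The closest results to ours in technique are the moment-matching analysis of Kane, Klivans and Meka (2013), the smoothed benchmark of Chandrasekaran et al. (2024), and its treatment under Carleman's condition by Koehler and Wu (2025). These works require the features to have light tails. Recent work on robust multiclass learning likewise assumes log-concave features (Diakonikolas, Kane and Ma, 2026). We need light tails only for the margins of the competitor's *mistakes*, and calibration supplies this. The combination of hinge loss with one-sided polynomial approximation appears in Kanade and Thaler (2014).

Omnipredictors (Gopalan et al., 2022) compete with a class under many losses at once. For single-index models, the efficient constructions assume bounded weights and cover the losses matched to the link, which are convex in $w$ (Gopalan et al., 2023; Hu, Tian and Yang, 2024). They do not cover the cost-sensitive losses $L_p$. Our partition is grown by the potential argument familiar from decision tree boosting (Kearns and Mansour, 1999) and multicalibration (Hébert-Johnson et al., 2018). To our knowledge, the complexity of competing with the calibrated members of a class has not been studied before.

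## 2 The Calibration Constraint: Motivation & Impossibility Results

### 2.1 Impossibility results

A statistical query (SQ) algorithm with tolerance $\tau$ may request $\mathbb E\phi(X,Y)$ for any $\phi$ with values in $[-1,1]$, and receives it up to an error of $\tau$ (Kearns, 1998). The following theorem determines what form a positive result can take. In both parts the algorithm may output any classifier, and must succeed with probability at least $2/3$.

**Theorem 1.**

1. *For every $C\ge1$ there is an $\alpha>0$ such that the following holds for infinitely many $d$. Consider the distributions on which some logistic model has both $c(f)$ and classification error at most $d^{-\alpha}$. No SQ algorithm with $d^C$ queries of tolerance $d^{-C}$ achieves error below $\frac12-d^{-C}$ on all of them.*
2. *Let $k<d$ be odd and let $\tau<\epsilon\le1/(120k)$. Suppose that an SQ algorithm with $Q$ queries of tolerance $\tau$ has, on every distribution, error within $\epsilon$ of every logistic model with $c(f)=0$. Then $(Q+1)/\tau^2\ge\frac12\binom{d-1}{k}$.*

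By the first part, competitors with $c(f)=d^{-o(1)}$ are of no use to a polynomial-time SQ algorithm. By the second, even exact calibration leaves a complexity of $d^{\Omega(1/\epsilon)}$. The most we can hope for is an approximation scheme against models that are calibrated to inverse polynomial accuracy. Theorem 2 provides one.

### 2.2 Calibration is much weaker than realizability

**Example 1.** Let $\sigma(t)=1/(1+e^{-t})$, and let $t(x)$ be an affine function whose level sets each carry a continuous distribution. On every level set, an adversary picks a subset of relative mass $\sigma(t)$ and labels it $1$. The remaining points are labeled $-1$.

The model $f=\sigma(t)$ is exactly calibrated. However, the true conditional probabilities are all $0$ or $1$, and the $l_1$ error of $f$ is $2\mathbb E[f(1-f)]$. The mislabeled points can form an arbitrarily complicated set.

Maximum likelihood matches the log loss of $f$ in this example. If $f$ has error $\mathrm{opt}$, that gives a classifier of error $O(\mathrm{opt}\log(1/\mathrm{opt}))$. To reach $\mathrm{opt}+\epsilon$ we need a different argument.

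### 2.3 Why calibration helps

The adversary in Example 1 chooses where the mistakes are, but not how confident they are. Every calibrated logistic model satisfies
$$\mathbb E[e^{-Yt}\mid t]=\sigma(t)e^{-t}+\sigma(-t)e^{t}=1.$$
So the score has a light left tail on the positive class, and a light right tail on the negative class. The other two tails are arbitrary.

Now consider a region where no polynomial of degree $k$ has nontrivial hinge loss. By linear programming duality, the two classes have identical moments up to degree $k$ there, once a small part of each is discarded. Equality of the odd moments lets each class pass its light tail to the other. All four tails are then light, and the moments nearly determine the distribution of the score. The score is therefore distributed almost identically in the two classes, and the competitor gains almost nothing over a constant prediction in this region.

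In any other region, some polynomial has nontrivial hinge loss, and we use it to split the region.

## 3 Efficient Learning under the Calibration Constraint

### 3.1 The Main Result

**Theorem 2.** *Fix $\beta\in\{1,2\}$ and $\epsilon,\delta\in(0,\frac12)$. There are a constant $C$ and an algorithm that uses at most $d^C$ samples and time and outputs $g$ with $c_{emp}(g,D)=0$. For every $\mathcal P$, with probability at least $1-\delta$:*

1. *$c(g)\le\mathbb E\,|\mathcal P(Y=1\mid g(X))-g(X)|\le\epsilon$.*
2. *$L_p(g)\le L_p(f)+\epsilon$ for all $p\in(0,1)$ and all $f\in\mathcal F_\beta$ with $c(f)\le d^{-C}$.*

*Throughout, $d^C$ can be replaced by $2^{\mathrm{poly}(1/\epsilon)}d^{O(k)}$, where $k=e^{O(1/\epsilon)}\log(1/\delta)$ for $\beta=1$ and $k=O(\epsilon^{-2}+\log(1/\delta))$ for $\beta=2$.*

We derive this from a statement about $K$ classes in which the competitors need not be calibrated at all.

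**Definition 2.** A *score* is an affine map $s:\mathbb R^d\to\mathbb R^K$. Its *overconfidence* on an example $(x,y)$ is
$$Z_s(x,y)=\exp(z^\beta/\beta),\qquad z=\max_j s_j(x)-s_y(x).$$
For $\gamma\in(0,1)$ and an offset $b\in\mathbb R^K$, its *blurred rule* is
$$h_{s,b}(x)=\arg\max_j\,(s_j(x)+b_j+\gamma\xi_j),$$
where the $\xi_j$ are independent with density $\frac3{2\pi}(\sin v/v)^4$.

This density is bounded by $1/2$, has mean zero and variance $3/4$, and its characteristic function vanishes outside $[-4,4]$.

For class weights $a\in[0,1]^K$, the *reward* of a rule $h$ is $R_a(h)=\mathbb E[a_Y\mathbf 1_{h(X)=Y}]$. For a vector $g$ of probability estimates, $R_a(g)$ is the reward of the Bayes rule $\arg\max_j a_jg_j(x)$.

**Theorem 3.** *Fix $K\ge2$, $\beta\in\{1,2\}$, $A\ge1$ and $\gamma,\epsilon,\delta\in(0,\frac12)$. Algorithm 1 can be run with*
$$k=O(me^{12K/\gamma})\ \text{ if }\beta=1,\qquad k=O(m+K^2/\gamma^2)\ \text{ if }\beta=2,$$
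*where $m=O\big(K^2\log\frac{KA}{\gamma\epsilon\delta}\big)$, so that the following holds. The sample size, the running time, and a number $\Lambda\ge1/\epsilon$ are all at most $2^{\mathrm{poly}(K/\epsilon)}d^{O(k)}$. For every $\mathcal P$, with probability at least $1-\delta$:*

1. *$\sum_j\mathbb E\,|\mathcal P(Y=j\mid g(X))-g_j(X)|\le\epsilon$.*
2. *$R_a(g)\ge R_a(h_{s,b})-\epsilon$ for all $a$, all $b$, and all scores with $\mathbb E\min(Z_s,\Lambda)\le A$.*

For a cell $V\subseteq\mathbb R^d$, let $\hat{\mathcal P}_V$ be the empirical distribution of the examples in $V$. Let $\hat{\mathcal P}_{V,j}$ be that of the examples in $V$ with label $j$, and let $p_j(V)=\hat{\mathcal P}_V(Y=j)$.

> **Algorithm 1** (parameters $k$, $\eta$, $T$)
>
> 1. Start with the single open cell $\mathbb R^d$.
> 2. For $T$ rounds, process every open cell $V$ as follows.
>    - Let $S=\{j:p_j(V)\ge\eta\}$. Over polynomials $(q_j)_{j\in S}$ of degree at most $k$ with $\sum_{j\in S}q_j\equiv0$, solve the linear program
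>    $$\min\ \frac1{|S|}\sum_{j\in S}\hat{\mathbb E}_{V,j}\,(1-q_j(X))_+ .\tag{2}$$
>    - If the minimum is at least $1-\eta$, close $V$.
>    - Otherwise choose $j\in S$ and $\theta$ to maximize $\hat{\mathcal P}_V(q_j<\theta)-\hat{\mathcal P}_{V,j}(q_j<\theta)$. Split $V$ into two open cells along $\{q_j<\theta\}$.
> 3. Output $g_j(x)=p_j(V)$, where $V$ is the cell containing $x$.

The algorithm never estimates the competitor's weights or link.

### 3.2 Applications of Theorems 2 and 3

#### 3.2.1 The constrained problem for other losses

For a loss $\ell:[0,1]\times\{\pm1\}\to[0,1]$, let $H(q)=q\,\ell(q,1)+(1-q)\,\ell(q,-1)$.

**Claim 1.** *Suppose the conclusions of Theorem 2 hold. If $H$ is concave and $M$-Lipschitz, then*
$$\mathbb E\,\ell(g(X),Y)\le\inf_{f\in\mathcal F_\beta,\ c(f)=0}\mathbb E\,\ell(f(X),Y)+(4M+2)\epsilon.$$

Every proper loss with values in $[0,1]$ qualifies with $M=1$. The normalized hinge loss $\frac12(1-y(2q-1))_+$ has $H(q)=2q(1-q)$ and qualifies with $M=2$. A single run therefore matches the value of (1) for all of these losses.

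#### 3.2.2 More than two classes

A softmax model $f_j=e^{s_j}/\sum_le^{s_l}$ is calibrated if $\mathcal P(Y=j\mid f(X))=f_j(X)$ for all $j$.

**Claim 2.** *For fixed $K$, $\epsilon$ and $\delta$, Algorithm 1 can be run in time polynomial in $d$ so that, with probability at least $1-\delta$, we have $R_a(g)\ge R_a(f)-\epsilon$ for all calibrated softmax models $f$ and all $a\in(0,1]^K$.*

With equal weights, this says that $g$ is essentially as accurate as the best calibrated multiclass linear classifier, under any feature distribution.

#### 3.2.3 High-dimensional models with bounded weights

Suppose $\|X\|_2\le1$, and consider models whose effective weight vector has norm at most $B$, such as a Platt-scaled SVM. In the fully agnostic setting, Shalev-Shwartz, Shamir and Sridharan (2011) compete with the zero-one loss of sigmoid models, viewed as randomized classifiers, in time $\exp(O(B\log(B/\epsilon)))$. They also give cryptographic evidence against time $\mathrm{poly}(B,1/\epsilon)$. Against calibrated models, the dependence on $B$ is polynomial for every fixed $\epsilon$.

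**Claim 3.** *Fix $\epsilon$ and $\delta$. There is a constant $C$ such that, if $\|X\|_2\le1$ and $B\ge2$, an algorithm with $B^C$ samples and $dB^C$ time achieves the conclusions of Theorem 2 against all $f\in\mathcal F_1$ with $\|w\|_2\le B$ and $c(f)\le B^{-C}$.*

## 4 Conclusion

We showed that the best calibrated linear model can be matched to any fixed accuracy in polynomial time, under every distribution and for all costs at once. The only structure used is that a calibrated model with a light-tailed link seldom makes confident mistakes.

Three questions remain open. First, we have not determined the optimal exponent. Our SQ lower bound is $\Omega(1/\epsilon)$, while our upper bounds are $e^{O(1/\epsilon)}$ for logistic models and $O(1/\epsilon^2)$ for probit models. The algorithm thus establishes tractability but is not practical. Second, the output is a tree of polynomial thresholds, and we do not know whether a linear model can be returned instead. Third, moments no longer determine a distribution whose tails are substantially heavier than exponential, so links such as the Cauchy link would need a new idea.

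## References

- R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.
- J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.*, 1953.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- I. Diakonikolas, D. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
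- Y. Gao, A. Parameswaran and J. Peng. On the interpretability of conditional probability estimates in the agnostic setting. *AISTATS*, 2017.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- L. Hu, K. Tian and C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.
- S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. *COLT*, 2009.
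- V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.
- D. Kane, A. Klivans and R. Meka. Learning halfspaces under log-concave densities: Polynomial approximations and moment matching. *COLT*, 2013.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.*, 1999.
- F. Koehler and B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.
- R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.
- S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

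## Appendix

### Proof of Theorem 1

Let $z$ be uniform on a Boolean cube, and write $\chi_I(z)=\prod_{i\in I}z_i$. Both parts use a reference distribution $\mathcal P_0$ and a family $(\mathcal P_I)_{I\in\mathcal I}$ such that, for every query $\phi$,
$$\mathbb E_{\mathcal P_I}\phi-\mathbb E_{\mathcal P_0}\phi=\mathbb E[\chi_I(z)\tilde\phi(z)]$$
for some $|\tilde\phi|\le1$ that does not depend on $I$.

We recall the standard consequence (Kearns, 1998). By Parseval's identity, this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $I$. Answer every query according to $\mathcal P_0$ whenever this is legal, and count the error of the output as one more query. If $(Q+1)/\tau^2<|\mathcal I|/2$, then for some $I$, with probability above $1/2$, the output's errors under $\mathcal P_I$ and $\mathcal P_0$ differ by at most $\tau$.

*Part 1.* We use the interpolation of parity due to Aspnes et al. (1994), which also underlies Daniely (2016). Choose an integer $\lambda$ with $\lambda/\log_2(e\lambda)\ge3C+1$. Let $r$ be large, $N=\lambda r$, and $z\in\{\pm1\}^N$. Let $X$ list the multilinear monomials in $z$ of degree at most $r$. Then $d\le(e\lambda)^r$, so $2^N\ge d^{3C+1}$.

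Under $\mathcal P_I$, for $I\subseteq[N]$, the label is $\chi_I(z)$. Under $\mathcal P_0$ it is a fair coin. Every classifier has error $1/2$ under $\mathcal P_0$, so the lower bound on the error follows.

It remains to exhibit the logistic model. The parity $\chi_I$ is a function of $\sum_{i\in I}z_i$, which takes at most $r+1$ values in $[-r,r]$. Interpolation gives a polynomial $t$ of degree at most $r$ that equals $\chi_I$ on these values, and $t$ is linear in $X$. By Hoeffding's inequality, $t\ne Y$ with probability at most $2e^{-r/(2\lambda)}$. For a large enough multiplier $M$, the model $f=\sigma(Mt)$ therefore satisfies
$$c(f)\le\mathbb E|\mathbf 1_{Y=1}-f|\le3e^{-r/(2\lambda)}.$$
With $\alpha=1/(3\lambda\ln(e\lambda))$ we have $d^{-\alpha}\ge e^{-r/(3\lambda)}$, which exceeds both bounds for large $r$.

*Part 2.* We start from the correlation between parity and majority, as in Kalai et al. (2008), and add points that restore calibration. Let $z\in\{\pm1\}^{d-1}$, $|I|=k$ and $\theta=k^{-1/2}$. Define
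$$t(x_0,z)=x_0+\theta\sum_{i\in I}z_i.$$
The top Fourier coefficient of majority, $\rho=\mathbb E[\chi_I\operatorname{sign}t(0,z)]$, satisfies
$$|\rho|=2^{1-k}\tbinom{k-1}{(k-1)/2}\ge\theta/2.$$
Put $\kappa=\operatorname{sign}(\rho)\tanh(\theta/2)$, so that $|\kappa|\ge\theta/3$.

Begin with unit mass on the examples $((0,z),Y)$, where $z$ is uniform and $\mathbb E[Y\mid z]=\kappa\chi_I(z)$. For each value $v$ of the score, let $r_v$ and $w_v$ be the masses of the examples with that score on which $\operatorname{sign}v$ is right and wrong. Since $|v|\ge\theta$,
$$r_v\le\tfrac{1+|\kappa|}{1-|\kappa|}w_v=e^\theta w_v\le e^{|v|}w_v.$$
Add mass $e^{|v|}w_v-r_v$ at the example $((v,0),\operatorname{sign}v)$. The added part does not depend on $I$. The total mass is
$$M=\sum_v(1+e^{|v|})w_v\le1+\mathbb Ee^{|t(0,z)|}\le1+2\sqrt e<5.$$
Normalize to obtain $\mathcal P_I$. At score $v$, the odds that $\operatorname{sign}v$ is right are now $e^{|v|}$, so $\sigma(t)$ is exactly calibrated. Its error is
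$$\frac{1-\kappa\rho}{2M}\le\frac1{2M}-\frac1{60k}\le\frac1{2M}-2\epsilon.$$

Define $\mathcal P_0$ by replacing the labels of the initial part with fair coins. Every classifier has error at least $1/(2M)$ under $\mathcal P_0$. If $(Q+1)/\tau^2<\frac12\binom{d-1}k$, then for some $I$ the output has error above $1/(2M)-\epsilon$ with probability above $1/2$, a contradiction. ∎

### Proof of Theorem 3

Write $M_r=(r!)^{1/\beta}$. We use two elementary inequalities:
$$z^r\le M_r\exp(z^\beta/\beta)\quad(z\ge0),\qquad\sqrt{M_{r-1}M_{r+1}}\le\sqrt2\,M_r\quad(r\ge1).\tag{3}$$
The proof relies on four lemmas. The first describes the final partition.

**Lemma 1.** *Let $\eta\le1/K$ and $T\ge K^2/\eta^5$. At the end of Algorithm 1, the open cells have total empirical mass at most $\eta$. For each closed cell $V$ there are measures $\mu_j\le\hat{\mathcal P}_{V,j}$, $j\in S$, of mass at least $1-\eta$, that assign the same integral to every polynomial of degree at most $k$.*

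*Proof.* Write $(1-q)_+=\max_{0\le v\le1}v(1-q)$ and apply linear programming duality. The value of (2) is
$$\max_{0\le\mu_j\le\hat{\mathcal P}_{V,j}}\ \inf_{\sum q_j\equiv0}\ \frac1{|S|}\sum_{j\in S}\int(1-q_j)\,d\mu_j.$$
The infimum is $-\infty$ unless all $\mu_j$ agree on polynomials of degree at most $k$. If they agree, it equals their common mass. This proves the statement about closed cells.

Now suppose that $V$ is split, and set $r_j=\min\{(1-q_j)_+/|S|,\,1\}$. At every point we have $\sum_{j\in S}r_j\ge1$. Indeed, either some $r_j$ equals $1$, or $\sum_jr_j\ge\sum_j(1-q_j)/|S|=1$. On the other hand, $\sum_j\hat{\mathbb E}_{V,j}r_j<1-\eta$. Hence for some $j\in S$,
$$\hat{\mathbb E}_Vr_j-\hat{\mathbb E}_{V,j}r_j>\eta/K.$$
Since $r_j=\int_0^1\mathbf 1\{q_j<1-|S|v\}\,dv$, the label $j$ and set $E=\{q_j<\theta\}$ chosen by the algorithm satisfy $\hat{\mathcal P}_V(E)-\hat{\mathcal P}_{V,j}(E)>\eta/K$. Because $p_j(V)\ge\eta$, the covariance of $\mathbf 1_E$ and $\mathbf 1_{Y=j}$ within $V$ exceeds $\eta^2/K$ in absolute value. In particular, both new cells contain examples.

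Consider the potential $\sum_V\hat{\mathcal P}(V)\sum_jp_j(V)^2$, which lies in $[0,1]$. The split raises it by at least $\hat{\mathcal P}(V)$ times the squared covariance divided by the variance of $\mathbf 1_E$. This is at least $\hat{\mathcal P}(V)\eta^4/K^2$. The mass that is split in a round cannot increase from one round to the next. So the mass split in round $T$, which is the mass left open, is at most $K^2/(T\eta^4)\le\eta$. ∎

The next lemma converts one-sided tail bounds into two-sided ones.

**Lemma 2.** *Let $k$ be odd and $A'\ge1$. Let $\mu_j$, $j\in S$, be finitely supported measures of mass at most $1$ that agree on polynomials of degree at most $k$. Suppose $\int Z_s(x,j)\,d\mu_j\le A'$ for all $j\in S$. Then for all $i,j,l\in S$ and $0\le r\le k-1$,*
$$\int|s_l-s_j|^r\,d\mu_i\le6A'M_r.$$

*Proof.* Let $t=s_l-s_j$, with positive and negative parts $t_+$ and $t_-$. By (3), both $\int t_+^rd\mu_j$ and $\int t_-^rd\mu_l$ are at most $A'M_r$. For odd $r\le k$, the identity $\int t^rd\mu_j=\int t^rd\mu_l$ can be rearranged as
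$$\int t_-^r\,d\mu_j+\int t_+^r\,d\mu_l=\int t_+^r\,d\mu_j+\int t_-^r\,d\mu_l\le2A'M_r.$$
Thus $\int|t|^rd\mu_j\le3A'M_r$ for odd $r\le k$.

For even $r$ with $2\le r\le k-1$, Cauchy–Schwarz and (3) give $\int t^rd\mu_j\le3\sqrt2A'M_r$. This bound is trivial for $r=0$. Since $t^r$ is a polynomial, the same bound holds under every $\mu_i$. A second use of Cauchy–Schwarz, now under $\mu_i$, handles odd $r\le k-2$. ∎

We also need a finite form of the Denjoy–Carleman theorem. The argument follows Bang (1953).

**Lemma 3.** *Let $\varphi:\mathbb R\to\mathbb C$ be smooth. Suppose that $\varphi^{(r)}(0)=0$ and $\sup|\varphi^{(r)}|\le GM_r$ for $0\le r\le N$. Then for $0\le m\le N$,*
$$|\varphi(v)|\le G2^{-m}\quad\text{whenever}\quad|v|\le\frac13\sum_{i=m+1}^Ni^{-1/\beta}.$$

*Proof.* Say that $v$ has *level $i$* if $|\varphi^{(r)}(v)|\le GM_r2^{r-i}$ for all $r\le i$. The origin has level $N$.

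Suppose $v$ has level $i\ge1$ and $|h|\le i^{-1/\beta}/3$. For $r<i$, expand $\varphi^{(r)}$ around $v$, and bound the remainder by $\sup|\varphi^{(i)}|\le GM_i$. Using $M_{r+a}\le M_ri^{a/\beta}$ for $r+a\le i$, we get
$$|\varphi^{(r)}(v+h)|\le\sum_{a=0}^{i-r}GM_{r+a}2^{r+a-i}\frac{|h|^a}{a!}\le GM_r2^{r-i}e^{2i^{1/\beta}|h|}\le GM_r2^{r-i+1},$$
because $e^{2/3}<2$. So $v+h$ has level $i-1$. Iterating from $i=N$ down to $i=m+1$ proves the lemma. ∎

**Lemma 4.** *In the setting of Lemma 2, let $\eta\in(0,1)$ and suppose that*
$$m=\Big\lceil\log_2\Big(\frac{12A'}\eta\Big(\frac{28KA'}{\eta\gamma}\Big)^K\Big)\Big\rceil,\qquad\sum_{i=m+1}^{k-1}i^{-1/\beta}\ge\frac{12K}\gamma.\tag{4}$$
*Then for every offset $b$ there is a probability vector $(\lambda_j)_{j\in S}$ such that*
$$\int\Pr(h_{s,b}(x)=j)\,d\mu_j(x)\le\lambda_j+2\eta\quad\text{for all }j\in S.$$

*Proof.* Fix $o\in S$ and let $U(x)=(s_l(x)-s_o(x))_{l\in S}$. Let $\nu_j$ be the measure on $\mathbb R^S$ induced by $U(x)+\gamma\xi$ when $x$ is weighted by $\mu_j$. We show that $\nu_j$ is close to $\nu_o$.

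Put $\Omega=4/\gamma$. For $\omega\in[-\Omega,\Omega]^S$, let
$$t=\frac{\omega\cdot U}{K\Omega},\qquad\varphi(v)=\int e^{\mathrm ivt}\,d(\mu_j-\mu_o).$$
Since $|t|\le\frac1K\sum_l|U_l|$, Lemma 2 and convexity give $\sup|\varphi^{(r)}|\le12A'M_r$ for $r\le k-1$. These derivatives vanish at $0$ because the moments agree. By Lemma 3 and (4),
$$\Big|\int e^{\mathrm i\omega\cdot U}d(\mu_j-\mu_o)\Big|=|\varphi(K\Omega)|\le12A'2^{-m}.$$

The characteristic function of $\gamma\xi$ vanishes outside $[-\Omega,\Omega]^S$. By Fourier inversion, the densities of $\nu_j$ and $\nu_o$ therefore differ everywhere by at most $(\Omega/\pi)^{|S|}\,12A'2^{-m}$.

Each coordinate has first absolute moment at most $7A'$ under $\nu_j$. So with $W=7KA'/\eta$, the mass of $\nu_j$ outside $[-W,W]^S$ is at most $\eta$. For every Borel set $E$ it follows that
$$\nu_j(E)\le\nu_o(E)+\eta+(W\Omega)^K\,12A'2^{-m}\le\nu_o(E)+2\eta.$$

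Let $E_j$ be the set of $v\in\mathbb R^S$ for which $j$ maximizes $v_l+b_l$ over $l\in S$. These sets partition $\mathbb R^S$ up to a null set. If $h_{s,b}(x)=j$, then $U(x)+\gamma\xi\in E_j$. The lemma follows with $\lambda_j=\nu_o(E_j)$. ∎

We now prove the theorem.

*Parameters.* Let $\eta=\epsilon/(K+10)$ and $T=\lceil K^2/\eta^5\rceil$. Let $\mathcal G$ be the grid of points in $[0,1]^K$ whose coordinates are multiples of $\eta$. Put
$$A_1=3|\mathcal G|A/\delta,\qquad A'=A_1/\eta^2.$$
Define $m$ by (4), and let $k$ be the least odd integer that satisfies (4). These obey the bounds in the theorem.

Every cell is an intersection of at most $T$ polynomial threshold sets of degree $k$. Such intersections have VC dimension $O((d+1)^kT\log T)$. By the Vapnik–Chervonenkis inequality, a sample size $n=2^{\mathrm{poly}(K/\epsilon)}d^{O(k)}$ ensures that, with probability at least $1-\delta/3$,
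$$|\hat{\mathcal P}(V,j)-\mathcal P(V,j)|\le\eta/(K2^T)$$
for all such sets $V$ and all $j$. Here $(V,j)$ denotes the event $\{X\in V,\,Y=j\}$. There are at most $2^T$ final cells, so
$$\sum_V\sum_j|\hat{\mathcal P}(V,j)-\mathcal P(V,j)|\le\eta.\tag{5}$$
We also take $n\ge\eta^{-2}\ln(3|\mathcal G|/\delta)$, and set $\Lambda=nA_1$. The algorithm solves at most $2^T$ linear programs of size polynomial in $n$. This gives the stated bounds on the running time and on $\Lambda$.

*Calibration.* On each cell we have $g_j\hat{\mathcal P}(V)=\hat{\mathcal P}(V,j)$. So (5) gives
$$\sum_V\sum_j|\mathcal P(V,j)-p_j(V)\mathcal P(V)|\le2\eta.$$
Merging cells with equal values of $g$ cannot increase this sum, which proves part 1.

*Finitely many competitors.* Let $R_a^*$ be the supremum of $R_a(h_{s,b})$ over all $b$ and all $s$ with $\mathbb E\min(Z_s,\Lambda)\le A$. For each $a\in\mathcal G$, fix such a pair $(s,b)$ with reward at least $R_a^*-\eta$. These choices do not depend on the sample.

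If the empirical mean of $Z_s$ exceeds $A_1$, then the empirical mean of $\min(Z_s,nA_1)$ is at least $A_1$. By Markov's inequality this has probability at most $A/A_1$. Together with Hoeffding's inequality and a union bound, this shows that with probability at least $1-2\delta/3$, every chosen pair satisfies
$$\hat{\mathbb E}Z_s\le A_1,\qquad\hat R_a(h_{s,b})\ge R_a^*-2\eta.\tag{6}$$
Here $\hat R_a$ is the empirical reward, averaged over $\xi$. Assume from now on that (5) and (6) hold.

*Comparison on each cell.* Fix $a\in\mathcal G$ and its pair $(s,b)$. Call a cell *good* if it is closed and $\hat{\mathbb E}_VZ_s\le A_1/\eta$. By Lemma 1 and (6), the other cells have total empirical mass at most $2\eta$.

On a good cell, the measures of Lemma 1 satisfy
$$\int Z_s(x,j)\,d\mu_j\le\hat{\mathbb E}_VZ_s/p_j\le A'\quad\text{for }j\in S.$$
So Lemma 4 applies. The labels outside $S$ have total frequency at most $K\eta$, and $\hat{\mathcal P}_{V,j}-\mu_j$ has mass at most $\eta$. The empirical reward of $h_{s,b}$ conditional on the cell is therefore at most
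$$K\eta+\sum_{j\in S}a_jp_j(\lambda_j+3\eta)\le\max_ja_jp_j+(K+3)\eta.$$
The term $\max_ja_jp_j$ is the conditional empirical reward of $g$. Summing over cells and using (6), we obtain
$$\hat R_a(g)\ge R_a^*-(K+7)\eta\quad\text{for all }a\in\mathcal G.$$

Both $R_a^*$ and $\hat R_a(g)=\sum_V\max_ja_j\hat{\mathcal P}(V,j)$ are 1-Lipschitz in $a$ for the maximum norm. Extending the inequality to all $a$ thus costs $2\eta$. By (5), replacing $\hat R_a(g)$ with $R_a(g)$ costs a further $\eta$. The total is $(K+10)\eta=\epsilon$. ∎

### Proof of Theorem 2

Apply Theorem 3 with $K=2$ and $A=4$, and with both its accuracy and $\gamma$ equal to $\epsilon/5$. Let $g$ be the resulting estimate for the label $1$. It equals the empirical frequency on each cell, so $c_{emp}(g,D)=0$. Part 1 follows from part 1 of Theorem 3.

A monotone function $\psi$ with values in $[0,M]$ is an integral, over a range of length $M$, of indicators of half-lines. Hence
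$$\big|\mathbb E[(\mathbf 1_{Y=1}-f)\,\psi(f)]\big|\le M\,c(f).\tag{7}$$

Let $f=u(t)\in\mathcal F_\beta$, where $t=w\cdot x+w_0$, and suppose $c(f)\le1/\Lambda$. Since $u$ is strictly increasing, (7) also applies to monotone functions of $t$. We use the score $(s_1,s_{-1})=(t,0)$.

*Overconfidence.* Let
$$\psi_1=\min\{\Lambda,\exp(t_-^\beta/\beta)\},\qquad\psi_{-1}=\min\{\Lambda,\exp(t_+^\beta/\beta)\},$$
so that $\min(Z_s,\Lambda)=\psi_Y$. Definition 1 gives $f\psi_1\le1$ and $(1-f)\psi_{-1}\le1$. By (7),
$$\mathbb E\min(Z_s,\Lambda)\le\mathbb E[f\psi_1+(1-f)\psi_{-1}]+2\Lambda c(f)\le4.\tag{8}$$

*Blurring.* Fix $p$, and let $t_p=u^{-1}(p)$ and $b=(-t_p,0)$. A rule that predicts $1$ with probability $\psi(x)$ has loss
$$(1-p)\mathcal P(Y=1)+\mathbb E[(p-\mathbf 1_{Y=1})\psi].$$
Both $h_{s,b}$ and the rule $\mathbf 1_{f\ge p}$ have $\psi$ monotone in $t$. So by (7), replacing $\mathbf 1_{Y=1}$ with $f$ changes each of their losses by at most $c(f)$.

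The two rules disagree only when $|t-t_p|\le\gamma|\xi_1-\xi_{-1}|$. In that case $|p-f|\le\gamma|\xi_1-\xi_{-1}|$, and this bound has mean at most $2\gamma$. Therefore
$$L_p(h_{s,b})\le L_p(f)+2\gamma+2c(f)\le L_p(f)+4\gamma.\tag{9}$$

Finally, for $(a_1,a_{-1})=(1-p,p)$, the sum $L_p(h)+R_a(h)$ does not depend on $h$. Theorem 3, (8) and (9) give $L_p(g)\le L_p(f)+5\gamma$. Choose $C$ so that $d^C$ bounds $\Lambda$, the sample size and the running time. ∎

### Proof of Claim 1

Let $V_p(q)=\min\{p(1-q),(1-p)q\}$. This function vanishes at $0$ and $1$, and its second derivative is minus the unit mass at $p$. Hence
$$H(q)=(1-q)H(0)+qH(1)+\int V_p(q)\,\rho(dp),$$
where $\rho=-H''$ is a nonnegative measure on $(0,1)$ of mass at most $2M$.

For calibrated $f$ we have
$$\mathbb E\ell(f,Y)=\mathbb EH(f),\qquad L_p(f)=\mathbb EV_p(f),\qquad\mathbb Ef=\mathcal P(Y=1).$$
By part 1 of Theorem 2, each of these identities holds for $g$ up to $\epsilon$. Part 2 then gives $\mathbb EV_p(g)\le\mathbb EV_p(f)+2\epsilon$ for all $p$. Therefore
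$$\mathbb E\ell(g,Y)\le\mathbb EH(g)+\epsilon\le\mathbb EH(f)+(4M+2)\epsilon.\qquad∎$$

### Proof of Claim 2

Apply Theorem 3 with $\beta=1$, $A=K$, accuracy $\epsilon/2$ and $\gamma=\epsilon/(4\sqrt K)$. For a calibrated softmax model we have $Z_s\le1/f_Y$, and
$$\mathbb E[1/f_Y\mid f]=\sum_jf_j/f_j=K.$$
So its score is admissible.

Take $b_j=\ln a_j$. The label $J$ chosen by $h_{s,b}$ maximizes $a_jf_je^{\gamma\xi_j}$. Hence
$$a_Jf_J\ge e^{-2\gamma\|\xi\|_\infty}\max_ja_jf_j\ge\max_ja_jf_j-2\gamma\|\xi\|_\infty.$$
Since $J$ depends only on $f(X)$ and $\xi$, calibration gives $R_a(h_{s,b})=\mathbb E[a_Jf_J]$. Likewise, $R_a(f)=\mathbb E\max_ja_jf_j$. As $\mathbb E\|\xi\|_\infty\le\sqrt K$, we obtain $R_a(h_{s,b})\ge R_a(f)-\epsilon/2$. ∎

### Proof of Claim 3

Let $\gamma=\epsilon/10$, and let $\Pi$ be a $d'\times d$ matrix with independent uniform entries in $\{\pm1/\sqrt{d'}\}$. Run Algorithm 1 on the examples $(\Pi X,Y)$, with $K=2$, $\beta=1$, $A=12$, accuracy $\gamma$ and failure probability $\delta/2$. The corresponding $\Lambda$ is at most a fixed power of $d'$.

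For fixed $\|w\|_2\le B$ and $\|x\|_2\le1$, the random projection lemma (Arriaga and Vempala, 2006) states that
$$\Pr_\Pi\big(|\Pi w\cdot\Pi x-w\cdot x|>\gamma^2\big)\le4\exp(-c_0d'\gamma^4/B^2)$$
for an absolute constant $c_0>0$. Take $d'=\lceil C_1B^2\ln B\rceil$, with $C_1=C_1(\epsilon,\delta)$ so large that the right side is at most $\delta\gamma/(4\Lambda)$.

Consider the blurred rules, with arbitrary offsets, of all $f\in\mathcal F_1$ with $\|w\|_2\le B$ and $c(f)\le1/\Lambda$. Let $L_p^*$ be the infimum of their losses $L_p$. For each of the at most $2/\gamma$ multiples $p'$ of $\gamma$ in $[0,1]$, fix one such rule with loss at most $L_{p'}^*+\gamma$.

By Markov's inequality and a union bound, the following holds with probability at least $1-\delta/2$. For each fixed rule, projection changes the score by at most $\gamma^2$ outside a set of mass $1/\Lambda$. By (8), each projected score $s'$ then satisfies
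$$\mathbb E\min(Z_{s'},\Lambda)\le4e+1\le12.$$
The density of $\xi_1-\xi_{-1}$ is at most $1$, so projection changes the loss of the blurred rule by at most $\gamma+1/\Lambda\le2\gamma$.

The loss $L_p$ of a fixed rule is 1-Lipschitz in $p$, and hence so is $L_p^*$. Given $p$, apply Theorem 3 to the projected rule of the nearest grid point. This gives $L_p(g)\le L_p^*+6\gamma$. By (9), $L_p^*\le L_p(f)+4\gamma$ for every $f$ under consideration. The calibration guarantees follow as in Theorem 2.

The sample size, $\Lambda$ and the cost of Algorithm 1 are polynomial in $B$, and projecting an example costs $O(dd')$. ∎
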